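# A Direct Proof of the Second-Order Error Bound for Physics-Informed Neural Networks in Fokker-Planck PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed neural networks (PINNs) can approximate both the solution of a Fokker-Planck equation and the error of that approximation. Kong, Laurenti, McMahon and Lahijanian showed that two error networks, under three accuracy conditions, give a worst-case error bound at each time. Their proof uses three lemmas, an infinite sequence of further networks, and a limit. We prove the same bound from the triangle inequality and one rearrangement, using only the two given networks. The proof works under a weaker hypothesis: the second relative error need only be at most the first, rather than below its square. This threshold is sharp. We also recover the arbitrary tightness of the bound, with an explicit estimate of the gap.

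## 1 Introduction

The probability density of a *stochastic differential equation* (SDE) evolves by the Fokker-Planck partial differential equation (FP-PDE). When a *physics-informed neural network* (PINN) replaces this density in a safety calculation, one needs to know how large its error can be at a given time and in a given region.

Kong et al. [2025] address this question by learning the error. A network $\hat e_1$ approximates the error of the learned density, and a network $\hat e_2$ approximates the error of $\hat e_1$. Let $\gamma$ be the ratio of the supremum norm of $\hat e_2$ to that of $\hat e_1$. Their main result (their Theorem 1) bounds the true error by $\sup|\hat e_1|/(1-\gamma)$, provided both networks are accurate enough. They obtain $1/(1-\gamma)$ as the sum of a geometric series, which requires approximations $\hat e_3,\hat e_4,\dots$ that do not appear in the statement.

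In this work, we show that no series is needed. The key observation concerns the relative errors $\alpha_1,\alpha_2$ of the two networks. The triangle inequality gives $\alpha_1\le\gamma(1+\alpha_2)$. If $\alpha_2\le\alpha_1$, this becomes an inequality in $\alpha_1$ alone, and solving it produces the factor $1/(1-\gamma)$.

There are three contributions:

- a proof of the second-order error bound in a few lines, with no auxiliary networks, limits or cited results,
- a weaker sufficient condition, with examples showing that it is sharp, and
- an explicit tightness estimate, with a proof that networks meeting the original conditions exist.

**Related Work.** Many error bounds for PINNs start from the PDE residual; see Mishra and Molinaro [2023] and Liu et al. [2023]. Other works solve the equation satisfied by the error, either with another network [Wright, 2023; Sun and Zhang, 2026] or with finite differences [Krasowski et al., 2026]. Kong et al. [2026] apply learned error bounds to orbital uncertainty propagation.

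The closest work is Kong et al. [2025], which contains the only earlier proof of the bound that we have seen. The setting, the bound, its space-time version and the tightness statement are due to them. The two triangle inequalities we use also occur there, as the case $i=2$ of their Lemma 2 and in the proof of their first-order bound. We rederive both. Our contribution is the observation that they already suffice.

The rearrangement is a familiar absorption step. It is standard for hierarchical finite element estimators under a *saturation assumption*, which says that a correction reduces the true error by a fixed factor [Bank and Weiser, 1985; Bank and Smith, 1993]. In contrast, the hypotheses here do not imply saturation (Remark 2), so we apply the step to an upper bound for the error.

## 2 Problem Formulation

Consider the SDE $d\boldsymbol x=f(\boldsymbol x,t)\,dt+g(\boldsymbol x,t)\,d\boldsymbol w$, with state in $X\subseteq\mathbb R^d$, time in $T\subseteq\mathbb R_{\ge0}$, and initial density $p_0$. Its density $p$ is assumed to be a smooth solution of

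$$
\mathcal D[p]=0,\qquad p(x,0)=p_0(x), \tag{1}
$$

where

$$
\mathcal D[u]:=\partial_tu+\sum_{i}\partial_{x_i}(f_iu)-\frac12\sum_{i,j}\partial_{x_i}\partial_{x_j}\big((gg^\top)_{ij}\,u\big).
$$

**Problem 1.** Let $\hat p$ be a smooth approximation of $p$, let $X'\subset X$ be nonempty and bounded, and let $T'\subset T$ be a bounded interval. Find $B(t)$ such that

$$
\sup_{x\in X'}|p(x,t)-\hat p(x,t)|\le B(t)\qquad\text{for all }t\in T'.
$$

Throughout, $p$ and all approximating functions are bounded on $X'\times T'$.

## 3 Error Characterization via PINNs

This section recalls the construction of Kong et al. [2025] and the quantities used to measure its accuracy.

**Definition 1 (Successive errors).** Set $e_0:=p$ and $\hat e_0:=\hat p$. For $i\ge1$, set

$$
e_i:=e_{i-1}-\hat e_{i-1},
$$

and let $\hat e_i$ be a smooth function chosen to approximate $e_i$.

**Learning the Errors.** In practice, $\hat e_i$ is a PINN. Given weights $w_0,w_r>0$ and training points $(x_k,0)$ and $(y_k,t_k)$, its loss is

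$$
\mathcal L^{(i)}=\frac{w_0}{N_0}\sum_{k=1}^{N_0}e_{i+1}(x_k,0)^2+\frac{w_r}{N_r}\sum_{k=1}^{N_r}\big(\mathcal D[e_{i+1}](y_k,t_k)\big)^2. \tag{2}
$$

This can be evaluated without knowing $p$. Indeed, Eq. (1) and linearity give $e_{i+1}(\cdot,0)=p_0-\sum_{j=0}^i\hat e_j(\cdot,0)$ and $\mathcal D[e_{i+1}]=-\sum_{j=0}^i\mathcal D[\hat e_j]$.

**Measuring Accuracy.** For a function $u(x,t)$, write $u^*(t):=\sup_{x\in X'}|u(x,t)|$. The relative errors $\alpha_i$ and the ratio $\gamma$ are

$$
\alpha_i(t):=\frac{e_{i+1}^*(t)}{\hat e_i^*(t)},\qquad \gamma(t):=\frac{\hat e_2^*(t)}{\hat e_1^*(t)}.
$$

Any hypothesis on $\alpha_i$ includes that it is defined, that is, $\hat e_i^*>0$. We drop $t$ when it is fixed. The accuracy conditions of Kong et al. [2025] are

$$
0<\alpha_1<1,\qquad 0<\alpha_2<1-\alpha_1,\qquad \alpha_2(1+\alpha_2)<\alpha_1^2. \tag{3}
$$

## 4 Second-Order Error Bound

We state the bound first and then discuss its sharpness and tightness. The proofs are in Appendix A. The proof of the main result, in Appendix A.1, uses only the definitions above.

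**Theorem 1 (Second-order error bound).** *Fix $t\in T'$, and suppose that*

$$
\alpha_2(t)\le\alpha_1(t)\qquad\text{and}\qquad\gamma(t)<1. \tag{4}
$$

*Then, for all $x\in X'$,*

$$
|p(x,t)-\hat p(x,t)|\le B_2(t):=\frac{\hat e_1^*(t)}{1-\gamma(t)}. \tag{5}
$$

*Conditions (3) imply Conditions (4). In particular, if Conditions (3) hold for all $t\in T'$, then Eq. (5) holds on $X'\times T'$.*

The last sentence is Theorem 1 of Kong et al. [2025]. The idea of the proof is that $S:=\hat e_1^*+e_2^*$ bounds the error and satisfies $S\le\hat e_1^*+\gamma S$. This inequality replaces four steps of the original argument: the expansion into products of ratios, the ordering of those ratios for hypothetical later networks, the control of the remainder, and the summation of the series.

**Remark 1.** The proof uses no property of the supremum except that it is a seminorm. The bound $e_1^*\le B_2$ therefore holds in any seminorm, if $\alpha_i$ and $\gamma$ are measured in the same one.

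**Remark 2.** The saturation assumption $e_2^*\le\beta e_1^*$, with $\beta<1$, gives the similar bound $e_1^*\le\hat e_1^*/(1-\beta)$. It can fail under Conditions (3). If $e_1^*>0$, take $\hat e_1=2e_1$ and $\hat e_2=-\frac9{10}e_1$. Then $\alpha_1=\frac12$ and $\alpha_2=\frac19$ satisfy Conditions (3), but $e_2^*=e_1^*$.

The condition $\gamma<1$ says exactly that $B_2$ is finite and positive. The next result shows that the condition $\alpha_2\le\alpha_1$ cannot be relaxed either.

**Proposition 1 (Sharpness).** *Suppose $e_1^*(t)>0$, and let $0\le a_1\le a_2$. There are smooth functions $\hat e_1,\hat e_2$ such that, at time $t$, we have $\alpha_1=a_1$, $\alpha_2=a_2$, $\gamma<1$, and*

$$
\frac{e_1^*}{B_2}=1+\frac{a_1(a_2-a_1)}{1+a_2}.
$$

*Thus $e_1^*=B_2$ when $a_2=a_1$, and Eq. (5) fails whenever $a_2>a_1>0$.*

**Arbitrary Tightness.** Theorem 2 of Kong et al. [2025] states that $B_2$ can be brought arbitrarily close to $e_1^*$. Part (i) below makes this quantitative, and part (ii) shows that it is compatible with Conditions (3). Only part (ii) uses the following explicit form of the smoothness assumptions.

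**Assumption 1.** There is a compact set $K$ containing $X'\times T'$ and the training points such that $p$ and $\hat p$ have $C^2$ extensions to a neighborhood of $K$, and the coefficients of $\mathcal D$, expanded by the product rule, are bounded on $K$.

**Theorem 2 (Arbitrary tightness).**

*(i) If $\alpha_2\le\alpha_1$ and $\alpha_1+\alpha_2<1$, as is the case under Conditions (3), then*

$$
0\le B_2-e_1^*\le\Big(1+\frac1{1-\alpha_1-\alpha_2}\Big)\,e_2^*. \tag{6}
$$

*(ii) Let Assumption 1 hold, and let $J\subseteq T'$ be a nonempty compact set on which $e_1^*>0$. For every $\epsilon>0$, there are $\tanh$ networks $\hat e_1,\hat e_2$ with $\mathcal L^{(1)},\mathcal L^{(2)}<\epsilon$ such that, for all $t\in J$, Conditions (3) hold and $B_2(t)-e_1^*(t)<\epsilon$.*

The requirement $e_1^*>0$ is necessary. If $e_1^*(t)=0$, then $e_2=-\hat e_1$ on $X'$ at time $t$, so $\alpha_1(t)$ is either $1$ or undefined, and Conditions (3) fail.

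The original tightness proof supposes that training drives $e_2^*$ to zero. Under that premise and Conditions (3), both $\alpha_1\le e_2^*/(e_1^*-e_2^*)$ and $\alpha_2<\alpha_1$ tend to zero, so Eq. (6) gives the same conclusion. Part (ii) shows that suitable networks exist and have small loss. It makes no claim that a particular optimizer finds them.

**Space-time Error Bound.** The argument for Theorem 1 applies to any two consecutive error networks. This gives Corollary 1 of Kong et al. [2025] under the weaker hypothesis.

**Corollary 1 (Space-time error bound).** *Let $n>2$ and $t\in T'$. Suppose that $\alpha_n\le\alpha_{n-1}$ and $\hat e_n^*<\hat e_{n-1}^*$, as is the case if the pair $(\alpha_{n-1},\alpha_n)$ satisfies Conditions (3). Then, for all $x\in X'$,*

$$
\Big|e_1(x,t)-\sum_{i=1}^{n-2}\hat e_i(x,t)\Big|\le\frac{\hat e_{n-1}^*}{1-\hat e_n^*/\hat e_{n-1}^*}.
$$

**Feasibility Analysis.** Kong et al. [2025] identify the accuracy demanded of $\hat e_2$ as a practical obstacle to using $B_2$. Theorem 1 lowers this demand. For example, when $\alpha_1=0.1$, Conditions (3) force $\alpha_2<0.01$, whereas every $\alpha_2\le0.1$ suffices. The bound remains conditional, since $\alpha_1$ and $\alpha_2$ depend on the unknown density.

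## 5 Conclusion

The second-order error bound follows from the triangle inequality for the two given error networks. Once $\gamma<1$, the sharp condition on the relative errors is $\alpha_2\le\alpha_1$. The same inequalities give the space-time bound and an explicit tightness estimate. We have not addressed how to certify $\alpha_2\le\alpha_1$ during training.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Since $e_i=\hat e_i+e_{i+1}$, the triangle inequality gives $|e_i^*-\hat e_i^*|\le e_{i+1}^*=\alpha_i\hat e_i^*$. Taking $i=1$, and then taking $i=2$ and dividing by $\hat e_1^*$, we get

$$
e_1^*\le(1+\alpha_1)\,\hat e_1^*,\qquad (1-\alpha_2)\gamma\le\alpha_1\le(1+\alpha_2)\gamma. \tag{7}
$$

Under Conditions (4), the last inequality gives $\alpha_1\le(1+\alpha_1)\gamma$, that is, $(1+\alpha_1)(1-\gamma)\le1$. Hence

$$
|p(x,t)-\hat p(x,t)|\le e_1^*\le(1+\alpha_1)\,\hat e_1^*\le\frac{\hat e_1^*}{1-\gamma}.
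$$

Finally, Conditions (3) give $\alpha_2<\alpha_1^2<\alpha_1$. With Eq. (7), they also give $\gamma\le\alpha_1/(1-\alpha_2)<1$. So they imply Conditions (4). ∎

### A.2 Proof of Proposition 1

Set $\hat e_i:=e_i/(1+a_i)$, first for $i=1$ and then for $i=2$. Then $e_{i+1}=a_i\hat e_i$.

If $a_1>0$, both $\hat e_1^*$ and $\hat e_2^*$ are positive. So $\alpha_i=a_i$ and $\gamma=a_1/(1+a_2)<1$. Therefore

$$
\frac{e_1^*}{B_2}=(1+a_1)\Big(1-\frac{a_1}{1+a_2}\Big)=1+\frac{a_1(a_2-a_1)}{1+a_2}.
$$

If $a_1=0$, then $\hat e_1=e_1$ and $\hat e_2=e_3=0$, so $\gamma=0$ and $B_2=e_1^*$. In this trivial case the quotient $\alpha_2$ is undefined, and the assertion $\alpha_2=a_2$ holds only in the form $e_3^*=a_2\hat e_2^*$. ∎

### A.3 Proof of Theorem 2

**Part (i).** Eq. (7) gives $\gamma\le\alpha_1/(1-\alpha_2)<1$, so $B_2\ge e_1^*$ by Theorem 1. Since $s\mapsto s/(1-s)$ is increasing on $[0,1)$,

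$$
B_2-\hat e_1^*=\frac{\gamma\,\hat e_1^*}{1-\gamma}\le\frac{\alpha_1\hat e_1^*}{1-\alpha_1-\alpha_2}=\frac{e_2^*}{1-\alpha_1-\alpha_2}.
$$

Adding $\hat e_1^*-e_1^*\le e_2^*$ gives Eq. (6).

**Part (ii).** Let $\|u\|$ be the largest absolute value on $K$ of $u$ and its partial derivatives of order at most two. We use the following case of Hornik [1991, Theorem 3]:

> For every $u\in C^2(\mathbb R^{d+1})$ and $\delta>0$, there is a $\tanh$ network $v$ with one hidden layer and a linear output such that $\|u-v\|\le\delta$.

By a smooth cutoff, it is enough that $u$ be $C^2$ near $K$. We apply this result to slightly shifted targets, which keeps the relative errors positive.

The function $e_1$ is uniformly continuous on $K$, so $e_1^*$ is continuous on $J$ and $m:=\min_Je_1^*>0$. Let $0<\delta\le m/15$, and choose a network $\hat e_1$ with $\|e_1-2\delta-\hat e_1\|\le\delta$. Then $e_2\ge\delta$ on $K$ and $\|e_2\|\le3\delta$. On $J$, it follows that $\hat e_1^*\ge m-3\delta\ge12\delta$, and hence

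$$
0<a\le\alpha_1\le\tfrac14,\qquad\text{where } a:=\delta/\max_K|\hat e_1|.
$$

Next, let $\eta:=a^2\delta/12$, and choose a network $\hat e_2$ with $\|e_2-2\eta-\hat e_2\|\le\eta$. Then $e_3\ge\eta$ on $K$ and $\|e_3\|\le3\eta\le\delta/2$. On $J$, it follows that $\hat e_2^*\ge\delta/2$, and hence

$$
0<\alpha_2\le\frac{6\eta}{\delta}=\frac{a^2}2\le\frac{\alpha_1^2}2\le\frac1{32}.
$$

Thus $\alpha_1+\alpha_2<\frac12$ and $\alpha_2(1+\alpha_2)\le\frac{33}{64}\alpha_1^2<\alpha_1^2$, so Conditions (3) hold on $J$. Part (i) now gives $B_2-e_1^*\le3e_2^*\le9\delta$ on $J$.

By Assumption 1, there is a constant $M$, depending only on $\mathcal D$ and $K$, with $|\mathcal D[u]|\le M\|u\|$ on $K$. Since $\|e_2\|,\|e_3\|\le3\delta$, Eq. (2) gives $\mathcal L^{(i)}\le9(w_0+w_rM^2)\delta^2$ for $i=1,2$. For small enough $\delta$, the gap and both losses are below $\epsilon$. ∎

### A.4 Proof of Corollary 1

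By Definition 1, $e_1-\sum_{i=1}^{n-2}\hat e_i=e_{n-1}$. Appendix A.1 uses only the identities $e_i=\hat e_i+e_{i+1}$ for $i=1,2$. Replacing these indices by $n-1$ and $n$ gives the stated bound on $e_{n-1}^*$, and shows that Conditions (3) for $(\alpha_{n-1},\alpha_n)$ imply the hypothesis. ∎
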